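# A Polynomial–Exponential Dichotomy for Influence Diagrams with Order of Magnitude Probabilities and Partially Ordered Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the axiomatic framework of Wilson and Marinescu, variable elimination for influence diagrams works with sets of partially ordered utility values, and its cost depends on how large these sets become. We prove a dichotomy for order of magnitude probabilities and an arbitrary utility structure satisfying the axioms. Either all the sets, once redundant values are removed, have size polynomial in the number of table operations, or there are diagrams of width at most two for which every solution set has exponential size. Two explicit configurations of losses decide which case holds. For ordinary probabilities we prove the dichotomy under a finite breadth assumption, which covers multi-objective and interval-valued utility, and we show that it fails without this assumption. The main tool is a separation theorem that holds for every structure satisfying the axioms.

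*Keywords:* Influence diagrams, variable elimination, partially ordered preferences, order of magnitude calculus, dichotomy theorem

## 1. Introduction

An influence diagram describes a sequential decision problem by means of conditional distributions and local utility functions. If utilities are real numbers, variable elimination solves the problem with a number of operations that is exponential only in the width of the diagram. Often, however, consequences cannot be placed on one scale, or only their orders of magnitude are known. Expected utilities are then partially ordered.

Wilson and Marinescu [1] gave axioms under which variable elimination remains correct in this setting. Each table entry becomes a set of utility values, which matters only up to an equivalence based on dominance and convex closure. Their complexity bound has a factor for the size of these sets, which they leave undetermined [1, Section 8.2]. They show that two elements suffice for their order of magnitude calculus, whereas multi-objective utility can produce very large sets [2]. The axioms thus tell us when the algorithm is correct, but not when it is efficient.

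### 1.1. Contributions

We study the size of the sets for ordinary probabilities and for *qualitative* uncertainty, meaning a calculus of real numbers with maximum as addition. The latter includes order of magnitude probabilities and product-based possibility.

- For qualitative uncertainty we classify all utility structures satisfying the axioms (Theorem 2). The growth of the sets is either polynomial or exponential. It is exponential exactly when the structure contains two losses that vary independently over arbitrarily many steps, or arbitrarily many independent losses. We assume no continuity, finite dimension or numerical representation of utility.
- For ordinary probabilities we obtain the corresponding classification for structures of finite breadth. We also construct a structure of infinite breadth with intermediate growth (Theorem 3).
- For every structure satisfying the axioms, we show that two finite sets are equivalent exactly when their best elements tie in every totally ordered completion of the preferences (Theorem 1).

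The main work lies in the polynomial bound, which shows that there are no other causes of large sets. One of our exponential lower bounds adapts a known recursion [5, 6].

### 1.2. Outline of the Article

Section 2 recalls the framework and Section 3 proves the separation theorem. Section 4 states the dichotomy and applies it to several formalisms. Sections 5–7 prove it. Sections 8 and 9 contain related work and conclusions, and the Appendix proves Theorem 3.

## 2. Preliminaries

### 2.1. Uncertainty and Utility Values

A *structure* $\mathfrak U=(Q,U,\succeq)$ is an uncertainty-utility values structure that respects a partial order, in the sense of [1]. This means the following.

- $Q$ is a commutative semiring with $0\ne1$, in which non-zero elements have multiplicative inverses, and $p+q=0$ only if $p=q=0$.
- $(U,+,0)$ is a commutative monoid on which $Q$ acts, with $1a=a$, $0a=0$, $p(qa)=(pq)a$, $q(a+b)=qa+qb$ and $(p+q)a=pa+qa$.
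- $\succeq$ is a partial order on $U$, and $a\succeq b$ implies $a+c\succeq b+c$ and $qa\succeq qb$.

A *convex combination* is a finite sum $\sum q_ia_i$ with $\sum q_i=1$. Write $\mathcal C(A)$ for the set of convex combinations of elements of $A$, and let
$$\langle A\rangle=\{x\in U: y\succeq x\text{ for some }y\in\mathcal C(A)\}.$$
This is the smallest convex, downward closed set containing $A$. The equivalence of [1] is given by $A\equiv B$ if and only if $\langle A\rangle=\langle B\rangle$. An element $x\in P$ is *redundant* if $x\in\langle P\setminus\{x\}\rangle$, and $P$ is *irredundant* if it has no such element.

**Definition 1 (probabilistic and qualitative structures).** A structure is *probabilistic* if $Q=\mathbb R_{\ge0}$ with the usual operations. It is *qualitative* if $Q$ consists of $0$ and a multiplicative subgroup of $\mathbb R_{>0}$, with $p+q=\max(p,q)$.

Order of magnitude probabilities are the qualitative calculus $\{0\}\cup\{2^{-i}:i\in\mathbb Z\}$. For real numbers, and coordinate-wise for vectors, $\le$ has its usual meaning.

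### 2.2. The Size of the Sets in Variable Elimination

Variable elimination uses three operations on sets: $A\cup B$, $A+B=\{a+b:a\in A,b\in B\}$ and $qA=\{qa:a\in A\}$. We use two results of [1]. These operations respect $\equiv$ (Proposition 8), and bucket elimination returns a set equivalent to $\mathit{EU}$, the set of expected utilities of all policies (Lemma 13 and Corollary 1). As in [1], decisions may depend on all earlier observations. We call any set equivalent to $\mathit{EU}$ a *solution set*.

A diagram has *width* at most $w$ if, for some legal elimination order, each bucket involves at most $w+1$ variables. Informational arcs are not counted. With domains of size at most $d$, the number $N$ of set operations is at most $d^{w+1}$ times a polynomial in the size of the diagram.

**Definition 2 (circuit, growth).** A *circuit* is an acyclic network whose input gates hold singletons $\{u\}$ with $u\in U$, and whose other gates perform the three operations. The *growth* $\gamma(N)$ of $\mathfrak U$ is the largest size of an irredundant set $P\subseteq A$ with $P\equiv A$, where $A$ is the output of a circuit with at most $N$ gates.

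Suppose that redundant elements are deleted one at a time after each operation. Whatever the order of deletion, every pruned set has at most $\gamma(N)$ elements. The computation then uses $O(N\gamma(N)^2)$ operations on utility values and redundancy tests. Throughout, we count elements, operations and tests, rather than bits.

## 3. Totally Ordered Completions

In this section $\mathfrak U$ is an arbitrary structure.

**Definition 3 (completion).** A *completion* $\tau$ is a total preorder $\ge_\tau$ on $U$ that contains $\succeq$ and is respected by addition and scalar multiplication. Its strict part is written $>_\tau$ and its ties are written $\sim_\tau$.

**Theorem 1 (separation).** *Let $A\subseteq U$ be finite and non-empty. Then $x\notin\langle A\rangle$ if and only if some completion $\tau$ has $x>_\tau a$ for all $a\in A$. Consequently, finite non-empty sets are equivalent if and only if their best elements tie in every completion.*

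*Proof:* If $a$ is a $\tau$-best element of $A$, every convex combination satisfies $\sum q_ia_i\le_\tau\sum q_ia=a$. Hence $a\ge_\tau x$ for all $x\in\langle A\rangle$.

Conversely, let $x\notin\langle A\rangle$. By Zorn's lemma there is a maximal convex, downward closed set $H\supseteq A$ with $x\notin H$.

We first show that $U\setminus H$ is convex. Let $y_1,y_2\notin H$. By maximality, $x\preceq p_iy_i+p_i'h_i$ for some $h_i\in H$ and $p_i+p_i'=1$. Here $p_i\ne0$, since $x\notin H$. Suppose that $z=r_1y_1+r_2y_2\in H$, where $r_1+r_2=1$. Put $\alpha_1=r_1p_2$, $\alpha_2=r_2p_1$ and $s=\alpha_1+\alpha_2\neq0$. Adding the two inequalities with weights $\alpha_i$ gives
$$sx\preceq p_1p_2z+\alpha_1p_1'h_1+\alpha_2p_2'h_2 .$$
Since $p_1p_2=\alpha_1p_1+\alpha_2p_2$, the coefficients on the right sum to $s$. Dividing by $s$ gives $x\in H$, a contradiction.

Now define $a\ge_\tau b$ to mean that
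$$qa+c\in H\ \Longrightarrow\ qb+c\in H\qquad\text{for all }q\in Q,\ c\in U.$$
This is a preorder respected by both operations. It contains $\succeq$ because $H$ is downward closed. If $a$ and $b$ were incomparable, there would be $c,c'$ and non-zero $q,q'$ with
$$qa+c\in H,\quad q'b+c'\in H,\qquad qb+c\notin H,\quad q'a+c'\notin H.$$
Combine each pair with weights $q'/(q+q')$ and $q/(q+q')$. Both pairs give the same element, which would then lie in $H$ and in its complement. So $\tau$ is a completion. Taking $q=1$ and $c=0$ shows that $x>_\tau a$ for all $a\in A$.

The last statement follows by applying the first to the elements of each set. □

## 4. The Dichotomy

### 4.1. Tame and Wild Structures

From now on $\mathfrak U$ is probabilistic or qualitative, and $I=Q\cap[0,1]$.

**Definition 4 (loss square).** A *loss square of depth $L\ge1$* consists of $\delta\in Q$ with $0<\delta<1$ and a map $\varphi:I^2\to U$ that preserves convex combinations, such that
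$$\varphi(x)\succeq\varphi(y)\ \Longrightarrow\ x\le y$$
for all $x,y\in I^2$ whose coordinates are at least $\delta^L$.

Thus, over a range of $L$ steps, an increase in one coordinate is never compensated by a decrease in the other.

**Definition 5 (independent losses).** In a qualitative structure, $a_1,\dots,a_m$ are *independent losses* if $\sum_ja_j\not\succeq\sum_{j\ne i}a_j$ for every $i$.

Since addition respects $\succeq$, any sublist of such a list is again independent.

**Definition 6 (wild, tame).** A structure is *wild* if it has loss squares of every depth, or if it is qualitative and has arbitrarily long lists of independent losses. Otherwise it is *tame*.

For $s\in U$, write $a\succeq_sb$ if $a+s\succeq b+s$.

**Definition 7 (breadth).** A structure has *breadth at most $b$* if every finite sum $s$ has a subsum $s'$ of at most $b$ terms such that $\succeq_{s'}$ and $\succeq_s$ are the same relation.

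Utilities that lie in an ordered vector space have breadth $0$, whatever the dimension.

**Theorem 2 (dichotomy).** *Let $\mathfrak U$ be a qualitative structure, or a probabilistic structure of finite breadth.*

*(i) If $\mathfrak U$ is tame, then $\gamma$ is bounded by a polynomial. Specifically, $\gamma(N)=O(N^{m+4})$ if $\mathfrak U$ is tame, qualitative and has no list of $m$ independent losses. If it is tame and probabilistic with breadth at most $b$, then $\gamma(N)\le2(N+1)^b$.*

*(ii) If $\mathfrak U$ is wild, then $\gamma(N)=2^{\Omega(N)}$. Moreover, for every $k\ge1$ there is an influence diagram of width at most two, with at most $2k+2$ variables of at most three values each, for which every solution set has at least $2^k$ elements.*

The constant in the $O(\cdot)$ depends on the structure. The breadth assumption cannot be removed.

**Theorem 3 (intermediate growth).** *There is a probabilistic structure with $2^{\Omega(N^{1/20})}\le\gamma(N)\le2^{O(\sqrt N)}$.*

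### 4.2. Example Formalisms

*Order of magnitude utility.* Suppose that a qualitative structure satisfies $a+b\succeq a$ or $a+b\succeq b$ for all $a,b$. Then it has no two independent losses. It has no loss square either, since $\varphi(1,1)=\varphi(\delta,1)+\varphi(1,\delta)$. So it is tame.

The calculus of [1] has this property: $a+b\in\{a,b\}$, except that $\langle+,n\rangle+\langle-,n\rangle=\langle\pm,n\rangle\succeq\langle-,n\rangle$. The property survives if we add, under the Pareto order, any number of objectives that take only non-negative values. In contrast, two signed objectives are wild, by $\varphi(p,q)=(-p,-q)$.

*Losses of comparable magnitude.* With order of magnitude probabilities, consider vectors of $d$ losses and any number of gains, all in $Q$, under the Pareto order. Require the losses in each vector to be within a fixed factor $K$ of each other. In a sum of more than $d$ vectors, some term can be dropped without reducing any loss, so there are at most $d$ independent losses.

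In a loss square, let $l,l'$ be the loss vectors of $\varphi(1,0),\varphi(0,1)$. Moving from $(\delta^{L-1},1)$ to $(\delta^L,1)$ must reduce a loss, so $\delta^{L-1}l_i>l_i'$ for some $i$. Symmetrically, $\delta^{L-1}l_j'>l_j$ for some $j$. Hence $\delta^{2L-2}>K^{-2}$, which bounds $L$ because $\delta\le1/2$. This structure is tame.

*Interval-valued utility.* With ordinary probabilities and the point-wise order, $\varphi(p,q)=[-1-p,\,-q]$ shows that this structure is wild.

*Multi-objective utility with tradeoffs.* Let $U$ be a real vector space ordered by a pointed convex cone. A loss square is injective and affine, so it gives two linearly independent vectors that are incomparable with $0$. Conversely, let $a,b$ be two such vectors. The non-zero part of the cone in their plane misses both axes, so it lies in one open quadrant. After changing signs, $\varphi(p,q)=pa+qb$ is a loss square of every depth.

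Thus the structure is tame exactly when the vectors incomparable with $0$ lie on one line, and in that case $\gamma(N)\le2$.

## 5. Exponential Growth in Wild Structures

Theorem 2(ii) follows from the next two lemmas. Both diagrams have width at most two, and their sets $\mathit{EU}$ are outputs of circuits with $O(k)$ gates. The recursion in the first is a set-valued form of the one in [5, 6].

**Lemma 1.** *If there is a loss square of depth $L=2^k$, then there is a diagram with $2k+2$ variables of at most three values for which every solution set has more than $2^k$ elements.*

*Proof:* Let $h_i=(\delta^i,\delta^{L-i})$ for $0\le i\le L$. In both calculi,
$$h_{i-e}+h_{i+e}=(\delta^e+\delta^{-e})h_i,\tag{1}$$
and the coefficient increases with $e\ge0$. Put $s_j=2^{k-j}$ and $c_j=(\delta^{s_{j+1}}+\delta^{-s_{j+1}})^{-1}$. Define $F_0=\{h_0\}$, $G_0=\{h_L\}$ and, for $j<k$,
$$F_{j+1}=F_j\cup G_j,\qquad G_{j+1}=c_jF_j+c_jG_j.$$
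There is $r_j\in Q$ with $c_j+c_j+r_j=1$. So the elements of $G_{j+1}$ are convex combinations that give weight $r_j$ to $(0,0)$, and all these sets lie in $I^2$.

We claim that $F_j$ contains the points $h_i$ with $i$ an even multiple of $s_j$, and that each of its elements is at least one of these points. We claim the same for $G_j$ with odd multiples.

The base case and the step for $F_{j+1}$ are immediate. For $G_{j+1}$, an even and an odd multiple of $s_j$ have the form $i\pm e$, where $i$ and $e$ are odd multiples of $s_{j+1}$. By (1), $c_j(h_{i-e}+h_{i+e})\ge h_i$, with equality if $e=s_{j+1}$. This proves the claim.

Hence $A=F_k\cup G_k$ contains every $h_i$ and lies in
$$Z=\{(p,q)\in I^2:pq\ge\delta^L\}.$$
The set $Z$ is convex in both calculi, and its points have coordinates at least $\delta^L$.

The diagram has variables $D_k,S_k,\dots,D_0,S_0$, in temporal order. The decisions $D_j$ take values $\mathsf f,\mathsf g$ and observe all earlier variables. The chance variables $S_j$ take values $\mathsf f,\mathsf g,\mathsf z$. We set $S_k=D_k$. For $j<k$:

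- if $S_{j+1}=\mathsf f$, then $S_j=D_j$;
- if $S_{j+1}=\mathsf g$, then $S_j$ is $\mathsf f,\mathsf g,\mathsf z$ with weights $c_j,c_j,r_j$;
- if $S_{j+1}=\mathsf z$, then $S_j=\mathsf z$.

The utility is $\varphi(h_0)$, $\varphi(h_L)$ or $\varphi(0,0)$ according as $S_0$ is $\mathsf f$, $\mathsf g$ or $\mathsf z$. Choices after different histories can be made independently. By induction, the expected utilities achievable from $S_j=\mathsf f$ and $S_j=\mathsf g$ therefore form the sets $\varphi(F_j)$ and $\varphi(G_j)$. So $\mathit{EU}=\varphi(A)$.

Let $B\equiv\varphi(A)$. For each $b\in B$ choose $b'\in\mathcal C(A)\subseteq Z$ with $\varphi(b')\succeq b$, and let $B'$ be the set of chosen points. For each $i$ there is $y\in\mathcal C(B')$ with $\varphi(y)\succeq\varphi(h_i)$. Then $y\le h_i$, and $y\in Z$ forces $y=h_i$.

In the probabilistic case $h_i$ is an extreme point of $Z$, so $h_i\in B'$. In the qualitative case some $b'$ has weight $1$ in $y$, so $b'\le h_i$ and again $h_i\in B'$. Thus $|B|\ge L+1$. □

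**Lemma 2.** *If a qualitative structure has $2^k$ independent losses, then there is a diagram with $k$ binary decisions and unary utility functions for which every solution set has at least $2^k$ elements.*

*Proof:* Index the losses as $a_\sigma$, $\sigma\in\{0,1\}^k$. Let $s$ be their sum, and let $s_\sigma$ be their sum without $a_\sigma$. Give value $e$ of the $i$th decision the utility $\sum_{\sigma:\sigma_i\ne e}a_\sigma$. Addition is idempotent, so policy $\sigma$ has utility $s_\sigma$.

By Theorem 1 there is a completion $\tau_\sigma$ with $s_\sigma>_{\tau_\sigma}s$. In it, $s_\sigma+a_\sigma<_{\tau_\sigma}s_\sigma$, so $a_\sigma<_{\tau_\sigma}0$.

Let $y$ be a convex combination of the sums $s_\pi$ in which some $s_\pi$ with $\pi\ne\sigma$ has weight $1$. Then $y+s_\sigma=s$. If $y\ge_{\tau_\sigma}s_\sigma$, adding $s_\sigma$ would give $s\ge_{\tau_\sigma}s_\sigma$. Hence $y<_{\tau_\sigma}s_\sigma$.

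Each element $b$ of a solution set is dominated by a convex combination in which some $s_{\pi(b)}$ has weight $1$. So $b\ge_{\tau_\sigma}s_\sigma$ is possible only for $\sigma=\pi(b)$. By Theorem 1, a solution set contains such an element for every $\sigma$. □

## 6. Polynomial Growth for Qualitative Uncertainty

Throughout this section $\mathfrak U$ is qualitative, has no loss square of depth $L$, and has no list of $m$ independent losses. We reduce the computation to polynomially many problems with a single gain and a single cost.

### 6.1. The Form of a Completion

Fix a completion $\tau$. Call $a$ a *$\tau$-loss* if $a<_\tau0$. Write $a\sqsubseteq_\tau b$ if $a+b\sim_\tau b$, meaning that $b$ absorbs $a$, and write $\sqsubset_\tau$ for the strict part.

**Lemma 3.**

*(i) $\sqsubseteq_\tau$ is a total preorder with ties $\sim_\tau$, and it is respected by scalar multiplication. Also, $qa\sqsubseteq_\tau q'a$ if $q\le q'$.*

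*(ii) A non-empty sum ties with any of its $\sqsubseteq_\tau$-greatest terms.*

*(iii) If $a,b\ge_\tau0$, then $a\sqsubseteq_\tau b$ if and only if $a\le_\tau b$. If $a,b\le_\tau0$, then $a\sqsubseteq_\tau b$ if and only if $a\ge_\tau b$.*

*(iv) A non-zero multiple of $a$ is a $\tau$-loss if and only if $a$ is. Either all these multiples tie, or $qa\sqsubset_\tau q'a$ whenever $0<q<q'$.*

*Proof:* Let $a\ge_\tau b$. Idempotence gives $a\ge_\tau a+b\ge_\tau b$. If $a+b\ge_\tau0$, adding $a$ shows that $a+b\sim_\tau a$. If $a+b\le_\tau0$, adding $b$ shows that $a+b\sim_\tau b$. This proves (iii). It also shows that the natural order of the semilattice $U/{\sim_\tau}$ is total, which gives (i) and (ii).

The first part of (iv) follows by multiplying by a scalar and by its inverse. If $qa\sim_\tau q'a$ and $t=q'/q>1$, then $t^ia\sim_\tau a$ for every integer $i$. Every non-zero scalar lies between two powers of $t$, so (i) shows that all non-zero multiples tie. □

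### 6.2. Exchange Rates Between Losses

Fix a finite set $R$ of non-zero scalars. If $u$ and $v$ are both $\tau$-losses, define
$$\rho_\tau(u,v)=\min\{q\in R:v\sqsubseteq_\tau qu\},$$
with $\min\emptyset=\infty$.

**Lemma 4.** *For fixed $u,v$ and $R$, the quantity $\rho_\tau(u,v)$ takes at most $2L+3$ values as $\tau$ varies.*

*Proof:* Suppose that completions $\tau_1,\dots,\tau_{2L+4}$ give values $\rho_1<\dots<\rho_{2L+4}$. For $2\le i\le2L+3$,
$$\rho_{i-1}u\sqsubset_{\tau_i}v\sqsubseteq_{\tau_i}\rho_iu.$$
So the non-zero multiples of $u$ do not all tie in $\tau_i$. Nor do those of $v$, since otherwise $v\sim_{\tau_i}(\rho_{i-1}/\rho_i)v\sqsubseteq_{\tau_i}\rho_{i-1}u$.

Put $\tau=\tau_2$, $\tau'=\tau_{2L+3}$ and $\beta=\rho_{2L+2}$. Let $\delta<1$ be the largest of the ratios $\rho_i/\rho_{i+1}$ for $2\le i\le2L+1$, so that $\rho_2\le\delta^{2L}\beta$. Define
$$\varphi(p,q)=p\delta^L\beta u+qv.$$
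For scalars $p,q\in[\delta^L,1]$,
$$qv\sqsubseteq_\tau\rho_2u\sqsubseteq_\tau p\delta^L\beta u,\qquad p\delta^L\beta u\sqsubseteq_{\tau'}\delta^Lv\sqsubseteq_{\tau'}qv.$$
Thus $\varphi(p,q)$ ties with its first term in $\tau$ and with its second term in $\tau'$. Suppose that $\varphi(p,q)\succeq\varphi(p',q')$ in this range. By Lemma 3(iii) and (iv), $\tau$ gives $p\le p'$ and $\tau'$ gives $q\le q'$. So $\varphi$ is a loss square of depth $L$, a contradiction. □

### 6.3. One Gain and One Cost

Fix a circuit with $N$ gates and inputs $u_1,\dots,u_n$. Replacing each $u_j$ by the $j$th unit vector gives an output $X\subseteq Q^n$. The original output is $\{[x]:x\in X\}$, where $[x]=\sum_jx_ju_j$. We call the elements $x_ju_j$ the *terms* of $x$. A *linear map* $Q^n\to Q$ is one of the form $z\mapsto\max_j\alpha_jz_j$.

**Lemma 5.** *For linear maps $w,c$ there is a set $Y\subseteq X$ of size at most $2N+1$ that contains a minimizer of $c$ and has the following property. For each $x\in X$ with $w(x)>0$, some $y\in Y$ satisfies $w(y)\ge w(x)$ and $c(y)/w(y)\le c(x)/w(x)$.*

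*Proof:* By linearity we can evaluate the circuit on pairs $(w,c)$. Call a pair at a gate *efficient* if $w>0$ and no other pair $(w',c')$ at that gate has $w'\ge w$ and $c'/w'\le c/w$. Efficient pairs at one gate have distinct ratios $c/w$, and also distinct costs $c$.

It suffices to show that each gate has at most two efficient ratios that are not efficient ratios of its children. The output then has at most $2N$ efficient pairs, and we take one vector for each of them, together with a minimizer of $c$.

An input introduces at most one ratio. Union and scalar multiplication introduce none.

Consider an efficient pair $(w,c)=(w_1,c_1)+(w_2,c_2)$ at an addition gate, and say $w=w_1$. Choose an efficient pair $(w_1',c_1')$ of the first child with $w_1'\ge w_1$ and $c_1'/w_1'\le c_1/w_1$. Add to it a pair of the second child that has the least cost, $m_2$. The sum has gain at least $w$ and ratio at most
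$$\max(c_1'/w_1',\,m_2/w)\le c/w.$$
By efficiency it equals $(w,c)$. So either $(w,c)=(w_1',c_1')$ or $c=m_2$. A new efficient pair therefore has the least cost of one of the two children, and there are at most two such pairs. □

### 6.4. A Small Family of Cost Functions

Let $P\subseteq X$ represent an irredundant subset equivalent to the output, with one vector for each element. We may assume $|P|\ge2$. By Theorem 1, each $x\in P$ has a completion $\tau_x$ in which $[x]$ is strictly better than $[y]$ for all other $y\in P$. We abbreviate the subscript $\tau_x$ to $x$.

Let $W$ be the set of non-zero coordinates of vectors in $X$. Define
$$W'=\{pq/r:p,q,r\in W\}\supseteq W,\qquad R=\{p/q:p,q\in W'\}.$$
A term $qu_j$ with $q\in W'$ is *$x$-fatal* if $u_j$ is a $\tau_x$-loss and $[x]\sqsubset_xqu_j$.

**Definition 8 (cost function).** A linear map $c$ is a *cost function for $x$* if no vector $z\in(W'\cup\{0\})^n$ with $c(z)\le c(x)$ has an $x$-fatal term.

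**Lemma 6.** *There is a family of $O(n^{m+2})$ linear maps that contains a cost function for every $x\in P$. More precisely, put $g(x)=0$ if $[x]\le_x0$, and otherwise choose $g=g(x)$ with $x_gu_g\sim_x[x]$. Then cost functions $c_x$ can be chosen so that there are only $O(n^{m+2})$ pairs $(g(x),c_x)$.*

*Proof:* If there is no $x$-fatal term, take $c_x=0$. For every other $x\in P$, choose a $\sqsubseteq_x$-least $x$-fatal term $\lambda_xu_k$, and write $k=k(x)$.

*Step 1: thresholds.* Let $T_k$ consist of the pairs $(j,\rho)$ such that $\rho$ is a finite value of $\rho_\tau(u_j,u_k)$ for some completion $\tau$. By Lemma 4, $|T_k|\le n(2L+3)$. For $k=k(x)$ define
$$O_x=\{(j,\rho)\in T_k:\lambda_x\rho\le x_j\},$$
$$B_x=\{(j,\rho)\in T_k:u_j\text{ is a $\tau_x$-loss and }u_k\sqsubseteq_x\rho u_j\}.$$
These sets are disjoint, since a common element would give $\lambda_xu_k\sqsubseteq_xx_ju_j\sqsubseteq_x[x]$.

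Suppose that $B_x\subseteq E\subseteq T_k\setminus O_x$. We show that
$$c_E(z)=\max_{(j,\rho)\in E}z_j/\rho$$
is a cost function for $x$. As $E$ misses $O_x$, we have $c_E(x)<\lambda_x$. If $z_ju_j$ is $x$-fatal, then $u_k\sqsubseteq_x(z_j/\lambda_x)u_j$ and $z_j/\lambda_x\in R$. So $\rho=\rho_{\tau_x}(u_j,u_k)\le z_j/\lambda_x$ and $(j,\rho)\in B_x$. This gives $c_E(z)\ge\lambda_x>c_E(x)$, as required.

*Step 2: classes.* Choose a minimal set $J_x\subseteq\{1,\dots,n\}$ such that
$$[x]\succeq\sum_{j\in J_x}x_ju_j.\tag{2}$$
By minimality and transitivity, the terms on the right are independent losses. Hence $|J_x|<m$.

Let $O_x^*=\{(j,\rho)\in O_x:j\in J_x\}$. This set is determined by its largest $\rho$ for each $j$, so for fixed $k$ it has at most $(|T_k|+1)^{m-1}$ possible values. Put vectors in the same *class* if they have the same $k$, $g$ and $O^*$. We use the convention $z_0=0$ for every vector $z$.

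*Step 3: comparison within a class.* We claim that
$$x,y\text{ in the same class and }y_g\ge x_g\quad\Longrightarrow\quad O_y\cap B_x=\emptyset.\tag{3}$$
Step 1 covers $y=x$, so let $y\ne x$.

First, $[y]$ is a $\tau_x$-loss. If $g=0$, then $[y]<_x[x]\le_x0$. If $g\ne0$, then
$$[x]\sim_xx_gu_g\sqsubseteq_xy_gu_g\sqsubseteq_x[y],$$
so $[y]\ge_x0$ would imply $[y]\ge_x[x]$, which is false.

By (2) for $y$, the sum $s=\sum_{j\in J_y}y_ju_j$ satisfies $s\le_x[y]<_x0$. Thus $[y]\sqsubseteq_xs$, and $s\sim_xy_iu_i$ for some $i\in J_y$. It follows that $y_i\ne0$, that $u_i$ is a $\tau_x$-loss, and that $y_ju_j\sqsubseteq_xy_iu_i$ for every $j$.

Suppose that $(j,\rho)\in O_y\cap B_x$. Then
$$u_k\sqsubseteq_x\rho u_j\sqsubseteq_x(y_j/\lambda_y)u_j\sqsubseteq_x(y_i/\lambda_y)u_i.$$
As $y_i/\lambda_y\in R$, the value $\rho'=\rho_{\tau_x}(u_i,u_k)$ is at most $y_i/\lambda_y$. So $(i,\rho')$ lies in $B_x$ and in $O_y^*=O_x^*\subseteq O_x$. This contradicts Step 1 and proves (3).

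*Step 4: counting.* Define
$$E_x=T_k\setminus\bigcup\{O_y:y\text{ is in the class of }x,\ y_g\ge x_g\}.$$
By (3), $B_x\subseteq E_x\subseteq T_k\setminus O_x$, so we can take $c_x=c_{E_x}$. Within a class, the sets $E_x$ form a chain under inclusion, so at most $|T_k|+1$ of them are distinct. The number of pairs $(g(x),c_x)$ is therefore at most
$$(n+1)\bigl(1+n\,(n(2L+3)+1)^m\bigr)=O(n^{m+2}).\qquad\square$$

### 6.5. Proof of Theorem 2(i) for Qualitative Structures

For each pair $(g,c)$ from Lemma 6, apply Lemma 5 with $w(z)=z_g$. Let $Y$ be the union of the resulting sets, so that $|Y|=O(N^{m+3})$. We show that each $x\in P$ has some $y\in Y$ with $[y]\ge_x[x]$. Write $g=g(x)$ and $c=c_x$.

If $g=0$, take a minimizer $y\in Y$ of $c$. It has no $x$-fatal term. Let $s\sim_x[y]$ be a greatest term of $y$. Either $s\ge_x0\ge_x[x]$, or $s$ is a $\tau_x$-loss with $s\sqsubseteq_x[x]$. In both cases $s\ge_x[x]$.

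If $g\ne0$, take $y\in Y$ with $y_g\ge x_g$ and $c(y)/y_g\le c(x)/x_g$. The vector $z=(x_g/y_g)y$ has coordinates in $W'\cup\{0\}$ and satisfies $c(z)\le c(x)$. So it has no $x$-fatal term.

Since $z_g=x_g$, a greatest term $s$ of $z$ satisfies $[x]\sqsubseteq_xs$. If $s$ were a $\tau_x$-loss, we would also have $s\sqsubseteq_x[x]$, giving $s\sim_x[x]>_x0$. So $s\ge_x0$, and $[z]\sim_xs\ge_x[x]$. As $y_g/x_g\ge1$, Lemma 3 gives $[y]\ge_x[z]\ge_x[x]$.

It remains to pass from $Y$ to $P$. For $y\in Y$, the value $[y]$ is dominated by $[v]$ for some convex combination $v$ of vectors in $P$. Keep one vector of weight $1$ and, for each coordinate, one vector whose weighted entry attains the maximum. This writes $v$ as a convex combination of a set $P_y\subseteq P$ with $|P_y|\le n+1$.

If $[y]\ge_x[x]$, some element of $P_y$ is at least as good as $x$ in $\tau_x$, and so $x\in P_y$. The sets $P_y$ thus cover $P$, and $|P|\le(n+1)|Y|=O(N^{m+4})$. □

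## 7. Polynomial Growth for Ordinary Probabilities

Let $\mathfrak U$ be probabilistic. The first lemma is an ordered version of a standard cancellation argument for abstract convex sets; see [14].

**Lemma 7.** *The relation $\succeq_s$, where $s=\sum_{j\in J}q_ju_j$, is the same for all choices of positive coefficients $q_j$.*

*Proof:* Suppose that $a+s\succeq b+s$. Replacing copies of $a$ one at a time gives $ka+s\succeq kb+s$ for every positive integer $k$. Dividing by a large $k$ and adding a multiple of $s$ gives $a+ts\succeq b+ts$ for every $t>0$. Any other positive combination $s'$ of the $u_j$ has the form $ts+r$ with $t>0$ and $r\in U$. So $a\succeq_{s'}b$, and the converse holds by symmetry. □

**Lemma 8.** *If an irredundant set has three elements $x_1,x_2,x_3$ that induce the same relation $\succeq_{x_i}$, then $\mathfrak U$ is wild.*

*Proof:* Call the common relation $\succeq_*$. Suppose that $s$ induces $\succeq_*$. By Lemma 7, $2s$ does too, so
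$$a+s\succeq_*b+s\iff a\succeq_*b.\tag{4}$$
It follows that if $s$ and $s'$ induce $\succeq_*$, so does $s+s'$. Hence $x(\alpha)=\sum\alpha_ix_i$ induces $\succeq_*$ for every non-zero $\alpha\in\mathbb R_{\ge0}^3$.

By (4), whether $x(\alpha)\succeq_*x(\beta)$ depends only on $\alpha-\beta$. Let $K$ be the set of differences with coordinate sum zero for which it holds. This is a convex cone.

No element of $K$ has exactly one negative coordinate. Otherwise $y\succeq_*x_i$ for some $i$ and some convex combination $y$ of the other two elements. Then $2y\succeq y+x_i\succeq2x_i$, so $x_i$ is redundant.

Each non-zero element of $K$ therefore has one positive and two negative coordinates. The positive coordinate is always in the same position: for example, sign patterns $(+,-,-)$ and $(-,+,-)$ have a positive combination with pattern $(0,+,-)$. Say that it is the third position, and define
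$$\varphi(p,q)=x\bigl(p/2,\ q/2,\ 1-(p+q)/2\bigr).$$
If $\varphi(p,q)\succeq\varphi(p',q')$, the difference of the coefficient vectors lies in $K$. So $p\le p'$ and $q\le q'$, and $\varphi$ is a loss square of every depth. □

*Proof of Theorem 2(i) for probabilistic structures:* Every output value is a non-negative combination of at most $N$ inputs. By Lemma 7 and the breadth assumption, these values induce at most $(N+1)^b$ different relations. By Lemma 8, an irredundant set in a tame structure has at most two elements for each relation. □

## 8. Related Work

The closest work is that of Wilson and Marinescu [1], who supply the axioms, the equivalence, the elimination algorithm and the two-element bound for their order of magnitude calculus. That bound is sharper than ours for that one structure. Marinescu, Razak and Wilson study multi-objective diagrams [2] and possibly optimal policies [3]. Theorem 1 extends the link between convexity and optimality in some scenario to every structure of [1]. Perny, Spanjaard and Weng [4] give algebraic conditions for dynamic programming with partially ordered values. To our knowledge, no earlier work classifies such structures by the growth of their sets.

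Exponential examples over the reals and the max-plus semiring are known. The recursion in Lemma 1, which alternates a minimum with a scaled sum, is used by Allamigeon, Benchimol, Gaubert and Joswig [5] for linear programs. Kaul and Végh [6] transfer it to Markov decision processes. We add that it can be carried out inside any loss square. Hrubeš and Yehudayoff [7] study planar shadows of polytopes computed by monotone circuits. Hertrich and Stargalla [8] prove size lower bounds for circuits with union, Minkowski sum and scaling over the reals.

Theorem 1 is in the tradition of Hausner's lexicographic utility [9] and of multi-utility representations for mixture spaces [10]. The maximal convex set argument in its proof follows the method of Kakutani, in the abstract form of Ellis [11]. Loho and Skomra [12] prove related separation results for signed tropical convexity. Fritz [13] shows that a semifield preorder is the intersection of its total extensions. Theorem 1 concerns semimodules, needs no cancellation, and separates a point from a whole set.

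## 9. Conclusion

For qualitative uncertainty, every formalism satisfying the axioms of [1] has either polynomial or exponential growth, and its losses determine which. For ordinary probabilities the same holds at finite breadth, and can fail otherwise. In the polynomial case the existing algorithm needs only redundancy pruning. In the exponential case, any algorithm that lists a solution set needs exponential time, even at width two.

Theorem 1 applies to all uncertainty calculi in the framework, but the dichotomy is proved only for the two kinds in Definition 1. Multi-agent probabilities and non-Archimedean scales remain to be classified. The exponent $m+4$ has not been optimized, and the cost of a redundancy test has to be assessed for each formalism.

## Appendix: Proof of Theorem 3

### Part A: The Structure

Divide the positive integers, called *layers*, into consecutive *blocks*. Block $i$ has $p_i$ layers, where $p_i$ is the least prime that is at least $i^6$. Label the layers $t$ of block $i$ by the distinct elements $\bar t$ of the field $\mathbb F_{p_i}$. A *coordinate* is a pair $(t,a)$ with $t$ in block $i$ and $a\in\mathbb F_{p_i}$. Assign distinct positive reals $\mu_{t,a}$ to the coordinates.

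For an infinite binary sequence $\sigma$, let the set $\Phi_\sigma$ contain, from each layer $t$ of each block $i$, the single coordinate
$$(t,\ \sigma_1+\sigma_2\bar t+\dots+\sigma_i\bar t^{\,i-1}).$$
If $\sigma$ and $\sigma'$ differ in their first $i$ bits, then $\Phi_\sigma$ and $\Phi_{\sigma'}$ share fewer than $i$ coordinates in block $i$.

For a finitely supported real vector $z$, define the sequence $f(z)$ by
$$f(z)_t=\sum_az_{t,a}-\sum_{r>t}\sum_a\mu_{r,a}^{\,t}z_{r,a}.$$
Looking at the last layer in the support of $z$ shows the following.

$(*)$ If $z\ne0$ has at most one non-zero coordinate in each layer, then $f(z)\ne0$.

The utility values are the non-negative, finitely supported vectors. Call one *special* if its support lies in some $\Phi_\sigma$. Define $x\succeq y$ if one of the following holds:

- $f(x)$ is lexicographically greater than $f(y)$;
- $f(x)=f(y)$, and either $x=y$ or $y$ is not special.

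Adding to a non-special vector leaves it non-special, so this is a preorder respected by both operations. Identifying tied vectors gives a probabilistic structure, in which we work with representatives. A special vector ties only with itself.

### Part B: The Lower Bound

With $e_{t,a}$ denoting a unit vector, define
$$A_t=\bigcup_a\Bigl(\{e_{t,a}\}+\sum_{r<t}\mu_{t,a}^{\,r}A_r\Bigr).$$
By induction, $f$ maps every element of $A_t$ to the $t$th unit sequence.

Let $t$ be the last layer of block $i$. Then $t=O(i^7)$, and $A_t$ has a circuit with $O(t^2p_i)=O(i^{20})$ gates. For each $\sigma$, it contains a vector $x_\sigma$ whose support is the part of $\Phi_\sigma$ in layers $1,\dots,t$. This gives $2^i$ distinct vectors.

Suppose that $P\subseteq A_t$ and $P\equiv A_t$. Some convex combination of $P$ dominates $x_\sigma$. It has the same image under $f$, so it equals $x_\sigma$. Every vector with positive weight in it has support in $\Phi_\sigma$, and so equals $x_\sigma$ by $(*)$. Hence $|P|\ge2^i$, and $\gamma(N)\ge2^{\Omega(N^{1/20})}$.

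### Part C: The Upper Bound

Let $P$ be an irredundant set of non-negative combinations of $n\le N$ inputs, with $|P|\ge2$. Its elements are pairwise incomparable, so they are all special and have the same image under $f$.

For each $x\in P$, fix a representation in terms of the inputs, and a sequence $\sigma(x)$ such that $\Phi_{\sigma(x)}$ contains the support of $x$. Call an input *heavy in block $i$* if it has at least $i$ non-zero coordinates there. Put $i_0=\lceil6\sqrt n\,\rceil$. Let $\ell(x)$ be the largest $i>i_0$ in which an input with positive coefficient in $x$ is heavy, or $i_0$ if there is none. The *tag* of $x$ consists of the first $\ell(x)+1$ bits of $\sigma(x)$.

If $\ell(x)>i_0$, the heavy input determines $\ell(x)$, which is its last heavy block. It also determines the first $\ell(x)$ bits of $\sigma(x)$. So there are at most $2n+2^{i_0+1}$ tags. It remains to show that different elements have different tags.

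Suppose that $x\ne y$ have the same tag, of length $\ell+1$. Let $z=x-y$, so that $f(z)=0$, and let $i$ be the last block in which $z$ is non-zero. If $i\le\ell+1$, this contradicts $(*)$.

Otherwise, no input used by $x$ or $y$ is heavy in block $i-1$ or block $i$. The number $s$ of non-zero coordinates of $z$ in these two blocks then satisfies $1\le s<4ni$. Since $i\ge6\sqrt n$,
$$p_{i-1}\ge(i/2)^6\ge(4ni)^2\ge(s+1)^2.$$
So block $i-1$ contains $s$ consecutive layers on which $z$ vanishes. For each such layer $t$, the equation $f(z)_t=0$ reads
$$\sum\mu_{r,a}^{\,t}z_{r,a}=0,$$
where the sum is over the non-zero coordinates of $z$ beyond these layers. There are between $1$ and $s$ such coordinates, and their numbers $\mu_{r,a}$ are distinct and positive. This Vandermonde system has only the zero solution, a contradiction.

Thus $|P|\le2n+2^{i_0+1}$, and $\gamma(N)\le2^{O(\sqrt N)}$. □
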